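# OCCLUSION AS A VISUAL SHORTCUT: WHEN ENDPOINT MATCHING NEEDS NO COORDINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chain-of-Coordinates (CoC) has a conditional computational advantage over direct answering because matching the endpoints of curves with marked crossings is $\mathsf{NC}^1$-complete. We ask whether the marks themselves can remove this advantage. For any fixed number of left-to-right curves, we classify all cues, noisy or exact, that depend on the two curves at a crossing. Matching is in $\mathsf{AC}^0$, in $\mathsf{ACC}^0$ but not $\mathsf{AC}^0$, or $\mathsf{NC}^1$-hard, according to the cue's symmetries on subsets of curves. No fixed color palette prevents hardness once there are enough curves, but one bit of occlusion does. If each pair has a preferred way of crossing, the Feit–Thompson theorem puts matching in $\mathsf{ACC}^0$. If the preferences follow a drawing order, matching is in $\mathsf{AC}^0$, even when each bridge respects that order with probability only 51%. For probability $1/2+\gamma$ and $n$ columns, the optimal depth is $\Theta(1+\log(1/\gamma)/\log\log n)$. Finally, hardness returns with $O(\log n)$ curves, even without noise.

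## 1 INTRODUCTION

A vision-language model (VLM) can follow a curve by writing out its coordinates. *Visual Reasoning with Chain-of-Coordinates* (Anonymous, 2026) proves that this helps on endpoint matching: if $\mathsf{TC}^0\ne\mathsf{NC}^1$, a constant-depth model needs more than logarithmically many intermediate tokens. That paper also finds experimentally that the benefit nearly disappears when each wire has its own color.

Its hard images draw every crossing with a fixed bridge, regardless of which curves meet there. A program that paints one curve after another behaves differently, since a later curve always passes over an earlier one. Such bridges look harmless. They identify neither curve, and the positions of the crossings already determine the answer. We show that they nevertheless make the answer much easier to compute.

We study three questions. **RQ1.** Which cues at crossings make tracing unnecessary? **RQ2.** How reliable must occlusion be? **RQ3.** How many curves can it handle?

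Our contributions are:

- We determine the complexity of every pairwise cue, with worst-case geometry and randomness only in the marks (Section 4.2).
- We show that occlusion permits direct answering for every fixed number of curves. Every other cue of bounded variety that does so must contain a noisy drawing order (Section 4.3).
- We give matching depth bounds for weak occlusion (Section 4.4), and construct hard images with logarithmically many perfectly ordered curves (Section 4.5).

## 2 RELATED WORK

**Visual shortcuts.** Liu & Lee (2026) prove that tracking five identical objects is $\mathsf{NC}^1$-complete, and observe that unique appearances reduce tracking to $\mathsf{AC}^0$. Their lower bound and that of Anonymous (2026) rest on Barrington (1989). These results describe the two extremes. We classify the cases between them, including cues that belong to pairs and cues that are unreliable.

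**Automata and groups.** Barrington & Thérien (1988) relate the complexity of a finite automaton to the groups it contains. The closest combinatorial result is the aperiodicity of the monoid of adjacent sorting and antisorting operators (Hivert et al., 2013). Together, these imply our $\mathsf{AC}^0$ bound in one special case: a noiseless drawing order on a fixed number of curves. With noise, every sequence of marks is possible, so an exact automaton still contains the full symmetric group and a different argument is needed. The odd order of tournament automorphism groups is classical (Moon, 1964), and Babai & Luks (1983) used their solvability for isomorphism testing.

**Planar path following.** Curves that may turn back in a two-dimensional grid are $\mathsf{NC}^1$-hard to follow even without crossings (Allender et al., 2009). We keep the left-to-right geometry of the CoC separation.

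## 3 CROSSING CUES

**Endpoint matching.** An image has $k$ lanes and $n$ columns. Its *pattern* is a sequence $i_1,\dots,i_n\in\{0,\dots,k-1\}$. Column $t$ swaps lanes $i_t$ and $i_t+1$, or has no crossing if $i_t=0$. Write $s_i=(i\ \ i{+}1)$ and $s_0=\mathrm{id}$.

The *arrangement* $a_t:[k]\to[k]$ names the curve in each lane after column $t$, so $a_t=a_{t-1}s_{i_t}$. The interval $[u,v]$ consists of columns $u+1,\dots,v$ and permutes the lanes by

$$\pi_{u,v}=s_{i_v}\cdots s_{i_{u+1}}=a_v^{-1}a_u. \tag{1}$$

A query gives lanes $x,y$ and asks whether $\pi_{0,n}(x)=y$.

**Cue tables.** A *cue table* $\mu$ assigns to each ordered pair of distinct curves a distribution $\mu(a,b)$ on a finite alphabet $\Sigma$. If $i_t=i\ge1$, the crossing in column $t$ displays a mark drawn independently from $\mu(a_{t-1}(i),a_{t-1}(i+1))$. Each column is rendered by a fixed template showing its swap and mark. Three examples will recur.

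- *Uninformative bridges.* All entries of $\mu$ are equal, as in the CoC separation.
- *Colors.* The mark is the ordered pair of the two curves' colors.
- *Occlusion with bias $\gamma\in(0,1/2]$.* The mark $+$ shows the curve leaving lane $i$ on top, and $-$ shows it underneath. A tournament orients each pair of curves. The probability of $+$ under $\mu(a,b)$ is $1/2+\gamma$ if $a\to b$, and $1/2-\gamma$ otherwise. The curves are *stacked* if the tournament is transitive.

**Computation model.** Let $\mathcal R$ be a finite family of tables. A *solver* sees only the image and query. For every $\mu\in\mathcal R$, initial arrangement, pattern and query, it must be correct with probability at least $2/3$ over the marks.

Circuits are nonuniform and use unbounded-fan-in AND, OR and NOT gates unless stated otherwise. Constant depth and polynomial size give $\mathsf{AC}^0$. Adding gates that count modulo a fixed integer gives $\mathsf{ACC}^0\subseteq\mathsf{TC}^0$. Following Anonymous (2026), a model computes each token in $\mathsf{TC}^0$ over a fixed vocabulary, so an $\mathsf{ACC}^0$ solver answers directly. We call matching *$\mathsf{NC}^1$-hard* if $\mathsf{AC}^0$ circuits with gates for any solver compute all of $\mathsf{NC}^1$. The number $k$ is fixed except in Section 4.5.

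**Definition 1** (Cue symmetries)**.** For $O\subseteq[k]$, let $\operatorname{Aut}(\mu|O)$ be the group of permutations $g$ of $O$ with $\mu(ga,gb)=\mu(a,b)$ for all distinct $a,b\in O$. Let $\mathcal G(\mathcal R)$ collect these groups over all $\mu\in\mathcal R$ and all $O$.

## 4 THEORETICAL ANALYSIS

A part of the image reveals $\mu$ only on pairs that cross often there. We first bound the ambiguity left by such partial information, then prove the classification and apply it.

### 4.1 Partial Tables

A *view* $V$ is a graph on the lanes with labels $V(x,y)=\mu(a(x),a(y))$ on both orientations of each edge, for some $\mu\in\mathcal R$ and arrangement $a$. Permutations act on views by $(\pi V)(\pi x,\pi y)=V(x,y)$.

Call $\pi$ *permitted* for $V$ if it preserves the order of any two lanes not joined by an edge. If $\pi$ is permitted for $V$ and $\rho$ for $\pi V$, then $\rho\pi$ is permitted for $V$ and $\pi^{-1}$ for $\pi V$. Permitted permutations therefore divide the views into equivalence classes, and

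$$H_V=\{\pi:\ \pi\text{ is permitted for }V,\ \pi V=V\}$$

is a group. Deleting entries from a table can create many automorphisms. The next lemma shows that the permitted ones still come from the full table.

**Lemma 2** (Orbits are cliques)**.** *Every orbit of $H_V$ is a clique of $V$. Consequently, $H_V$ embeds in a direct product of groups from $\mathcal G(\mathcal R)$.*

*Proof.* Suppose $x<y$ lie in an orbit $O$ and are not joined by an edge. Choose $h\in H_V$ with $hx=\max O$. Since $h$ is permitted, $hy>\max O$, which is impossible. Thus $V$ labels every pair in $O$, and $aha^{-1}$ restricts to an element of $\operatorname{Aut}(\mu|a(O))$ for every $h\in H_V$. The restrictions to all orbits determine $h$. □

A *product gate* for a fixed finite group returns the product of a sequence of its elements.

**Lemma 3** (Products along known views)**.** *Suppose views $V_u,\dots,V_v$ are given, with $s_{i_t}$ permitted for $V_{t-1}$ and $V_t=s_{i_t}V_{t-1}$ for $u<t\le v$. Then $\pi_{u,v}$ is computable in constant depth and polynomial size with product gates for $\mathcal G(\mathcal R)$.*

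*Proof.* Choose a representative $V_*$ of each class. For every $V$ in that class, fix $\rho_V$ permitted for $V_*$ with $\rho_VV_*=V$. Then $h_t=\rho_{V_t}^{-1}s_{i_t}\rho_{V_{t-1}}$ lies in $H_{V_*}$, and

$$\pi_{u,v}=\rho_{V_v}\,h_v\cdots h_{u+1}\,\rho_{V_u}^{-1}. \tag{2}$$

Each $h_t$ is a table lookup. By Lemma 2, their product can be taken separately on each orbit. □

### 4.2 Classification

Choose $\delta\in(0,1]$ so that distinct distributions occurring in $\mathcal R$ are at least $\delta$ apart in the maximum norm.

**Theorem 4** (Matching is equivalent to multiplying symmetries)**.**

- *(i) Circuits with product gates for $\mathcal G(\mathcal R)$ solve matching with error at most $1/n$, size $n^{O(1)}$ and depth $O(1+\log(1/\delta)/\log\log n)$. The constants depend only on $k$, $|\Sigma|$ and $|\mathcal R|$.*
- *(ii) For fixed $\mathcal R$ and every $H\in\mathcal G(\mathcal R)$, $\mathsf{AC}^0$ circuits with gates for any solver compute products in $H$.*

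*Proof sketch.* Averaging away the noise requires knowing which crossings involve the same pair, which is itself a tracing problem. We break this circle by induction on the number of pairs that cross often in an interval. Intervals already solved supply the views, Lemma 3 handles the frequent pairs, and the other crossings are few enough to multiply directly. Conversely, applying a symmetry to the curves leaves the distribution of later marks unchanged, so a reduction can sample the marks without tracing. Appendices B and C.1 give the proofs. □

**Corollary 5** (Trichotomy)**.** *Fix $\mathcal R$.*

- *(i) If all groups in $\mathcal G(\mathcal R)$ are trivial, matching has an $\mathsf{AC}^0$ solver.*
- *(ii) If all are solvable and one is nontrivial, it has an $\mathsf{ACC}^0$ solver and no $\mathsf{AC}^0$ solver.*
- *(iii) Otherwise it is $\mathsf{NC}^1$-hard. Unless $\mathsf{TC}^0=\mathsf{NC}^1$, no model solves it with $O(\log n)$ intermediate tokens.*

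*Proof.* Combine Theorem 4 with Fact F1 in Appendix A. For the token bound, all polynomially many transcripts can be checked in parallel, giving a $\mathsf{TC}^0$ solver (Li et al., 2024). □

Column-by-column CoC solves all three cases. Assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$, it therefore has an advantage over direct answering exactly in case (iii).

### 4.3 Colors and Occlusion

**Corollary 6** (Colors)**.** *For a fixed coloring, case (i) holds if all colors are distinct, case (ii) if the largest color class has two to four curves, and case (iii) if five curves share a color.*

*Proof.* Each $\operatorname{Aut}(\mu|O)$ is the product of the symmetric groups on the color classes within $O$. □

A palette of $c$ colors thus protects at most $4c$ curves. Occlusion has no such limit.

**Corollary 7** (Occlusion)**.** *For every fixed $k$ and $\gamma>0$, one $\mathsf{ACC}^0$ solver handles all tournaments, and one $\mathsf{AC}^0$ solver handles all stacking orders. No nontransitive tournament admits an $\mathsf{AC}^0$ solver.*

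*Proof.* A symmetry is an automorphism of a subtournament. It cannot have order two, because exchanging two curves reverses the arc between them. Every group in $\mathcal G(\mathcal R)$ therefore has odd order, and groups of odd order are solvable (Feit & Thompson, 1963). Subtournaments of a transitive tournament have no nontrivial automorphisms. Any other tournament contains a directed triangle, whose group has order three. □

The appeal to Feit–Thompson is essential here. Every group of odd order acts faithfully on a tournament (Moon, 1964), so a nonsolvable one would produce an $\mathsf{NC}^1$-hard family.

By Lemma A.1 of Anonymous (2026), that paper's transformer family computes any $\mathsf{AC}^0$ function of the pixels. The same family that traces the curves can therefore match stacked curves without writing a coordinate.

The next result shows that every cue that works for large $k$ resembles a drawing order.

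**Corollary 8** (Order is unavoidable)**.** *For all $r$ and $m\ge5$ there is $k_0$ such that every table on $k\ge k_0$ curves with at most $r$ distinct entries has one of the following properties. Either matching is $\mathsf{NC}^1$-hard, or there are curves $c_1,\dots,c_m$ and distributions $\nu\ne\nu'$ with*

$$\mu(c_i,c_j)=\nu,\qquad \mu(c_j,c_i)=\nu'\qquad\text{for all }i<j.$$

*Proof.* Label each pair $a<b$ by $(\mu(a,b),\mu(b,a))$. Ramsey's theorem gives $m$ curves whose pairs all have one label $(\nu,\nu')$. If $\nu=\nu'$, their symmetry group is $S_m$, which is nonsolvable. □

### 4.4 Weak Cues

At $\gamma=0$ the bridges are uninformative. We now determine how the difficulty grows as the bias vanishes.

**Theorem 9** (Optimal depth)**.** *For $k\ge2$ stacked curves and bias $1/n\le\gamma(n)\le1/2$, the optimal depth of a polynomial-size solver is*

$$\Theta\!\left(1+\frac{\log(1/\gamma)}{\log\log n}\right). \tag{3}$$

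*In particular, an $\mathsf{AC}^0$ solver exists exactly when $\gamma\ge(\log n)^{-O(1)}$. If $k\ge5$ and $\gamma\le n^{-\varepsilon}$ for a constant $\varepsilon>0$, matching is $\mathsf{NC}^1$-hard.*

*Proof sketch.* Theorem 4(i) gives the upper bound. On about $1/\gamma$ crossings, the marks are statistically close to fair coins, so a solver must handle an uninformative instance of that length. Appendix C.2 gives the proof. □

### 4.5 Many Curves

The constants above grow with $k$, and some such growth is necessary.

**Theorem 10** (Growing number of curves)**.** *Consider stacked curves without noise.*

- *(i) Matching has circuits of depth $O(k^2)$ and size $2^{O(k^2)}n^{O(1)}$. For $k=o(\sqrt{\log n/\log\log n})$, even parity does not $\mathsf{AC}^0$-reduce to it.*
- *(ii) For every $\varepsilon>0$, matching with $k=\lceil\varepsilon\log n\rceil$ is $\mathsf{NC}^1$-hard, even when the initial stacking order is known.*

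*Proof sketch.* Part (i) specializes the construction for Theorem 4. In part (ii), the reduction must draw every bridge correctly without knowing which curves meet there. We use ten auxiliary curves per level of a formula, arranged so that every possible identity of the crossing curves gives the same bridge. Appendix D gives the proofs. □

## 5 CONCLUSION

For a fixed number of left-to-right curves, and assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$, intermediate tokens are needed exactly when some set of curves has a nonsolvable group of cue-preserving permutations. Giving all curves one color does not ensure this, since a visible drawing order already removes every symmetry. A benchmark with at least five identical curves can retain hardness by choosing each bridge with an independent fair coin.

These results concern expressivity, and we have not tested whether trained VLMs use the shortcut. We also leave a gap in Theorem 10: hardness returns somewhere between roughly $\sqrt{\log n}$ and $\log n$ curves.

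## A CIRCUIT TOOLS

We use three published facts.

- **F1.** Products in a fixed finite group are in $\mathsf{ACC}^0$ if the group is solvable, and are $\mathsf{NC}^1$-complete under $\mathsf{AC}^0$ reductions otherwise (Barrington, 1989; Barrington & Thérien, 1988). For a nontrivial group they are not in $\mathsf{AC}^0$, since they count modulo a prime (Smolensky, 1987).
- **F2.** Depth-$d$ circuits for the parity of $r$ bits have size $2^{\Omega(r^{1/(d-1)})}$ (Håstad, 1986).
- **F3.** For fixed $\eta>0$, $\mathsf{AC}^0$ computes majority under the promise that at least a $1/2+\eta$ fraction of the bits agree (Ajtai, 1983).

The next two lemmas are standard, following Ajtai & Ben-Or (1984) and Fagin et al. (1985), respectively.

**Lemma A.1** (Removing randomness)**.** *Suppose a random circuit of depth at most $d$ and size at most $S$ computes a Boolean function correctly with probability at least $7/12$ on each $m$-bit input. Then a fixed circuit of depth $d+O(1)$ and size $O(mS)+m^{O(1)}$ computes it exactly.*

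*Proof.* By Hoeffding's inequality and a union bound, some list of $O(m)$ sampled circuits has at least a $13/24$ fraction correct on every input. Apply F3. □

**Lemma A.2** (Sparse computation)**.** *For $1\le K=O(n)$, circuits of size $n^{O(1)}$ and depth $O(1+\log K/\log\log n)$ compute (a) the number of ones among $n$ bits, capped at $K$, and (b) the product of $n$ elements of a fixed finite group, provided at most $K$ differ from the identity.*

*Proof.* A bounded-fan-in circuit of size $n^{O(1)}$ and depth $O(\log K+\log\log n)$ can be converted to the stated bounds. Cut it into slices of $\log\log n$ levels. Each output of a slice depends on at most $\log n$ bits and so has a polynomial-size DNF.

For (a), take the first $K^2\lceil\log_2n\rceil+1$ primes. For each, count the residue classes containing the position of a one. No count exceeds the number of ones. Any set of at most $K$ positions is separated by one of these primes, because each of its differences has at most $\log_2n$ prime divisors. The largest count, capped at $K$, is therefore the answer. After one layer of OR gates, this is a logarithmic-depth computation on $(K\log n)^{O(1)}$ bits.

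For (b), apply (a) to all prefixes to route the $j$th nonidentity element to slot $j$. Multiply the $K$ slots in a balanced tree. □

## B DIRECT ANSWERING: PROOF OF THEOREM 4(i)

### B.1 Decoding frequent pairs

Set

$$L=\min\left\{n,\ \left\lceil2\delta^{-2}\ln(2k^2|\Sigma|n^2)\right\rceil\right\},\qquad \Delta=1+\frac{\log L}{\log\log n}.$$

For each ordered pair $(a,b)$, list from left to right the marks drawn from $\mu(a,b)$. Call the image *good* if every $L$ consecutive entries of every such list have empirical distribution at distance less than $\delta/2$ from $\mu(a,b)$.

The pattern and initial arrangement determine which columns belong to each list, so its entries are independent. If $L<n$, Hoeffding's inequality bounds the probability of a bad image by

$$k^2n|\Sigma|\cdot2e^{-L\delta^2/2}\le1/n.$$

Successive crossings of two curves alternate between the lists $(a,b)$ and $(b,a)$. If $L=n\ge2$, every list is therefore shorter than $L$ and every image is good. We construct a circuit that is correct on all good images.

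A pair of curves is *heavy* in $[u,v]$ if it crosses at least $2L$ times there. The *rank* $r(u,v)\le\binom k2$ is the number of heavy pairs. Enlarging an interval preserves its heavy pairs, and adding one column raises its rank by at most one. The nonheavy pairs of an interval account for fewer than $k^2L$ of its crossings.

Let $V(u,v)$ be the view on the lanes at time $u$ whose edges are the heavy pairs of $[u,v]$, labeled by their true entries of $\mu$.

**Lemma B.1** (Reading a solved interval)**.** *On a good image, $r(u,v)$ and $V(u,v)$ are computable from the image and $(\pi_{u,t})_{u\le t\le v}$ in depth $O(\Delta)$ and polynomial size.*

*Proof.* The curves crossing in column $t$ occupied lanes $\pi_{u,t-1}^{-1}(i_t)$ and $\pi_{u,t-1}^{-1}(i_t+1)$ at time $u$. This assigns every crossing to its ordered pair. Lemma A.2(a) finds the heavy pairs. For each, it also selects the first $L$ marks in both directions and counts their symbols. Exactly one distribution occurring in $\mathcal R$ is within distance less than $\delta/2$ of each empirical distribution, and it is the true one. A lookup table of size $L^{O(|\Sigma|)}$ returns it. □

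### B.2 Induction on rank

For $m=0,\dots,\binom k2$, stage $m$ decides for every interval whether $r(u,v)\le m$, and outputs $\pi_{u,v}$ if so. Each stage first produces candidates $\widehat\pi_{u,v}$ that are correct whenever $r(u,v)\le m$, and then verifies them.

*Verification.* Accept $[u,v]$ if

$$\widehat\pi_{u,u}=\mathrm{id},\qquad \widehat\pi_{u,t}=s_{i_t}\widehat\pi_{u,t-1}\quad(u<t\le v), \tag{4}$$

and Lemma B.1, applied to these candidates, returns rank at most $m$. Equation (4) is the parallel trace check of Anonymous (2026, Proposition 13), used here inside the circuit. It forces the candidates to be correct, so the computed rank is also correct. Conversely, if $r(u,v)\le m$, every prefix has rank at most $m$ and the interval is accepted.

*Candidates at stage $0$.* An interval of rank zero has fewer than $k^2L$ crossings. Apply Lemma A.2(b).

*Views at stage $m+1$.* For each time $t$, stage $m$ determines

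$$e(t)=\min\{v:\ r(t,v)>m\},$$

with $e(t)=\infty$ if there is no such $v$. The function $e$ is nondecreasing, and $e(t)>t$. When $e(t)$ is finite, $[t,e(t)]$ has rank exactly $m+1$. Stage $m$ gives the permutations of its proper prefixes, and one more swap gives $\pi_{t,e(t)}$. Lemma B.1 now computes $V_t=V(t,e(t))$, for all such $t$ in parallel.

*Candidates at stage $m+1$.* If $r(u,v)\le m$, keep the previous answer. Suppose $r(u,v)=m+1$. Let $w$ be the last time with $e(w)\le v$, so $u\le w<v$. Since $e(w+1)>v$, stage $m$ supplies $\pi_{w+1,v}$. We have

$$\pi_{u,v}=\pi_{w+1,v}\,s_{i_{w+1}}\,\pi_{u,w},$$

so it remains to compute $\pi_{u,w}$.

For $u\le t\le w$, the interval $[t,e(t)]$ lies inside $[u,v]$ and has the same rank. It therefore has exactly the same heavy pairs. All these $V_t$ describe one partial table on the curves, each expressed in the lanes at its own time. Hence

$$V_t=s_{i_t}V_{t-1}\qquad(u<t\le w).$$

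Call column $t$ *exceptional* if it swaps two lanes not joined in $V_{t-1}$. These columns are crossings of nonheavy pairs of $[u,v]$, so there are fewer than $k^2L$ of them. In every other column, $s_{i_t}$ is permitted for $V_{t-1}$.

Lemma 3 thus gives the product over each maximal run of nonexceptional columns. To implement this, apply its circuit to all pairs of times and select the maximal runs with AND and OR gates. Place each run's product at its first column and the identity at its other columns, and keep the swaps at exceptional columns. The resulting sequence has product $\pi_{u,w}$ and at most $2k^2L$ nonidentity entries. Lemma A.2(b) multiplies it.

Candidates on intervals of larger rank may be arbitrary. Each stage has depth $O(\Delta)$ and polynomial size, and the last stage accepts $[0,n]$. Finally, $\Delta=O(1+\log(1/\delta)/\log\log n)$. □

## C LOWER BOUNDS

### C.1 Proof of Theorem 4(ii)

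Let $H=\operatorname{Aut}(\mu|O)$. Rename the curves so that $O=[r]$, and take $a_0=\mathrm{id}$. For each $h\in H$, fix a block of $\binom r2$ columns that uses only the first $r$ lanes and has permutation $h$.

Given $h_1,\dots,h_m\in H$, concatenate their blocks. By Equation (1), the arrangement entering block $j$ is $g=(h_{j-1}\cdots h_1)^{-1}\in H$. A crossing that would involve $(a,b)$ if the block started from the identity now involves $(ga,gb)$. Since $\mu(ga,gb)=\mu(a,b)$, the distribution of the marked block depends only on $h_j$.

Sample in advance an independent marked block for each position $j$ and each $h\in H$. For any fixed samples, selecting the blocks named by the input is an $\mathsf{AC}^0$ map. For any fixed input, the resulting image has exactly the distribution required in Section 3. The solver therefore decides each statement $(h_m\cdots h_1)(x)=y$ with probability at least $2/3$. Lemma A.1 removes the randomness, and the $r^2$ answers determine the product. □

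For colors, the whole coloring of block $j$ also depends only on $h_j$. Corollary 6 thus remains valid when colors are visible along entire curves.

### C.2 Proof of Theorem 9

For stacked curves all symmetry groups are trivial and $\delta=2\gamma$. Theorem 4(i) gives the upper bound with no product gates.

Put $r=\lfloor1/(12\gamma)\rfloor\le n$. Each mark has total variation distance $\gamma$ from a fair coin. On a pattern with at most $r$ crossings, replacing all marks by fair coins leaves the solver correct with probability at least $2/3-r\gamma\ge7/12$.

For $z\in\{0,1\}^r$, take $i_t=z_t$ for $t\le r$ and $i_t=0$ afterward. Lane 1 ends in lane 2 exactly when $z$ has odd parity. By Lemma A.1, a solver of depth $d$ and size $n^{O(1)}$ gives a parity circuit of depth $d+O(1)$ and size $n^{O(1)}$. Fact F2 yields

$$d+O(1)=\Omega(\log r/\log\log n).$$

Together with $d\ge1$, which also covers bounded $r$, this proves (3).

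Finally, a product of $m$ elements of $S_5$ can be drawn in $10m$ columns. If $\gamma\le n^{-\varepsilon}$, some $n=m^{O(1)}$ gives $r\ge10m$. The same replacement by fair coins, followed by Lemma A.1 and F1, proves $\mathsf{NC}^1$-hardness. □

## D MANY CURVES

### D.1 Proof of Theorem 10(i)

Without noise, one mark determines both entries of a pair. Repeat Appendix B, calling a pair heavy as soon as it crosses once. Intervals of rank zero now have no crossings, and no column is exceptional. Each $H_V$ is trivial by Lemma 2, so Equation (2) becomes $\pi_{u,w}=\rho_{V_w}\rho_{V_u}^{-1}$.

A stage then needs only a constant number of layers of AND and OR gates over columns, together with lookups on $O(k^2)$ bits. There are $O(k^2)$ stages, giving the stated bounds. For $k=o(\sqrt{\log n/\log\log n})$, the size is polynomial and the depth is $o(\log n/\log\log n)$. An $\mathsf{AC}^0$ reduction from parity would contradict F2. □

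### D.2 Proof of Theorem 10(ii)

Give the curves distinct heights. Let $\sigma_i$ denote the swap of lanes $i,i+1$ with mark $+$, and $\sigma_i^{-1}$ the same swap with mark $-$. The letter $\sigma_i$ is *legal* if lane $i$ holds the higher curve, in which case we call the two curves *descending*. Otherwise $\sigma_i^{-1}$ is legal. Words are read from left to right. If a word legally takes one arrangement to another, its formal inverse legally returns.

*Workspace.* One level of workspace consists of five pairs of curves $D,F,B,B',A$, in that lane order. Each pair is lower than all curves in earlier lanes. The pair $D$ is ascending, and the others are descending. A depth-$d$ workspace consists of $d$ successive levels.

The next lemma adapts the conjugation and cancellation in Barrington's construction so that every crossing is legal.

**Lemma D.1** (Conditional crossings)**.** *Let $\varphi$ be a formula over binary AND and NOT with at most $d$ AND gates on any path, and let $i,j<K$. There is a word $X_\varphi(i,j)$ on $K+10d$ lanes, of length $O(54^d(K+10d))$, in which each letter depends on at most one input bit, with the following property.*

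*Select $\sigma_i$ if $\varphi$ is true and $\sigma_j$ otherwise. Start from any arrangement of $K$ curves on which the selected letter is legal, followed by a depth-$d$ workspace. Then $X_\varphi(i,j)$ is legal, performs the selected swap, and restores the workspace.*

*Proof.* A variable needs one letter. For a negation, exchange $i$ and $j$.

Let $\varphi=\psi\wedge\chi$. Place the first workspace level in lanes $K+1,\dots,K+10$, and apply induction with $K+10$ in place of $K$. On these lanes we may then use *conditional letters*, which choose between two positive letters according to a formula of depth at most $d-1$. Inverting their words gives the same choice between negative letters. In both cases only the selected letter must be legal.

Take two such formulas $\alpha,\beta$, and a lane $p$ with $p<K$ or $p=K+1$. Let $P$ be the pair of curves in lanes $p,p+1$. Define $S_{\alpha,\beta}(p)$ in four steps.

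1. Move $A$ under the intervening curves to lanes $p+2,p+3$, keeping its internal order. The pairs $F,B,B'$ now occupy lanes $K+5,\dots,K+10$.
2. With four conditional letters, apply $\sigma_{q+1}\sigma_q\sigma_{q+2}\sigma_{q+1}$, where $q=p$ if $\alpha$ is true and $q=K+7$ otherwise. This passes $A$ under $P$, or $B'$ under $B$.
3. With one conditional letter, apply $\sigma_{p+2}$ if $\beta$ is true and $\sigma_{K+5}$ otherwise.
4. Apply the inverse of step 2, then the inverse of step 1.

Steps 1, 2 and 4 only pass $A$ under higher curves or $B'$ under $B$. They are legal whatever the internal orders of the pairs. The net effect is to swap the two curves of one pair:

| Condition | Pair swapped |
|---|---|
| $\alpha\wedge\beta$ | $P$ |
| $\neg\alpha\wedge\beta$ | $A$ |
| $\neg\beta$ | $F$ |

The word is legal if that pair is descending. Its inverse swaps the same pair and is legal if the pair is ascending.

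Now put

$$C_{\alpha,\beta}(p)=S_{\alpha,\beta}(p)\,S_{\alpha,\beta}(K+1)^{-1}.$$

If $\alpha\wedge\beta$ is false, the first factor swaps $A$ or $F$ and the second swaps it back. The word is then legal and has no effect, whatever the orders of $P$ and $D$. If $\alpha\wedge\beta$ is true, it swaps both $P$ and $D$, and is legal when $P$ is descending and $D$ is ascending. Define

$$X_\varphi(i,j)=C_{\psi,\chi}(i)\ C_{\psi,\neg\chi}(j)\ C_{\neg\psi,\neg\psi}(j)\ \sigma_{K+1}. \tag{5}$$

Exactly one of the three conditions holds. Its factor performs the selected swap and makes $D$ descending, and the last letter legally restores $D$.

Equation (5) contains six words of the form $S^{\pm1}$, each with nine conditional letters and $O(K)$ fixed letters. The total number $k=K+10d$ of lanes is unchanged through the recursion. Lengths therefore satisfy $\ell_d\le54\ell_{d-1}+O(k)$, which gives the bound. □

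An $\mathsf{NC}^1$ function of $m$ bits has a formula $\varphi$ with $d=O(\log m)$. Take $K=3$ curves of decreasing height and draw $X_\varphi(1,2)$. Every input gives a correctly stacked image with the same initial heights, and lane 1 ends in lane 2 exactly when $\varphi$ is true.

Choose $n=m^{O(1)}$ large enough that the word has at most $n$ letters and $10d+3\le\varepsilon\log n$. Pad with straight columns and lanes. Each column depends on at most one input bit, so this is an $\mathsf{AC}^0$ reduction. □
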